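# Layered Sketching for Linear Regression with Outliers: Near-Optimal Size for All Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with outliers, the cost of a solution is computed after its $z$ largest residuals are discarded. Layered sampling compresses a $d$-dimensional instance to about $z/\epsilon+d/\epsilon^2$ points, but its error is small only near a given solution. A coreset that is accurate for every solution needs $\Omega(zd)$ points in the worst case. We show that this product disappears if the summary may hold linear combinations of the points. Our data-oblivious linear sketch has
$$O\big(z\log(en/z)+d\,\epsilon^{-2}\log^4 n\big)$$
rows. With high probability, it determines the cost within a factor $1\pm\epsilon$ simultaneously for every solution, every number of outliers up to $z$, and every continuous concave loss of the squared residual. There is no error in the number of outliers.

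For least squared and least absolute error, and $n$ at least polynomial in $zd/\epsilon$, this number of rows is optimal up to logarithmic factors. For polynomially bounded integer data, we obtain a one-pass streaming algorithm that stores $\tilde O(zd+d^2/\epsilon^2)$ bits. We also show that $\Omega(zd)$ bits are needed to approximate the optimal cost in any constant number of passes. On such data, a cost can be evaluated from the sketch in polynomial time; our procedure for minimizing it takes exponential time.

## 1. Introduction

A *coreset* replaces a large dataset by a small weighted subset on which every solution has nearly the same cost. For linear regression, let $A\in\mathbb R^{n\times d}$ have one row per data point, so that a solution $x$ has the residual vector $Ax$. More generally, a summary of $A$ should provide a value
$$\mathrm{Est}(x)\in(1\pm\epsilon)\cdot\mathrm{cost}(Ax)\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$
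Without outliers, about $d/\epsilon^2$ rows suffice for both squared and absolute error.

Outliers make (1) harder, because the $z$ discarded points change with $x$. Ding and Wang (2020) responded by relaxing (1). Their *layered sampling* keeps $(1+1/\epsilon)z+\tilde O(d/\epsilon^2)$ points, and its additive error grows with the distance from an initial solution. In, Li, Woodruff and Wu (2025) later achieved (1) with $\tilde O(zd/\epsilon+d/\epsilon^2)$ points. For subsets, the product $zd$ cannot be avoided. Thus, once a $1/d$ fraction of the points may be discarded, a coreset can be forced to keep a constant fraction of the data.

### 1.1 Our Contributions

The first of these bounds is additive in $z$ and $d$ but local. The second is global but multiplicative. We study the following question:

*is there a summary that is accurate for all solutions, and in which the outliers add only about $z$ rows?*

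We answer it positively with a method that we call *layered sketching*. It stores $SA$ for a random matrix $S$ drawn independently of the data.

| Summary | Number of rows | Guarantee |
|---|---|---|
| Ding and Wang (2020) | $(1+1/\epsilon)z+\tilde O(d/\epsilon^2)$ | local, additive error |
| In et al. (2025) | $\tilde O(zd/\epsilon+d/\epsilon^2)$ | (1) |
| Any weighted subset, worst case | $\Omega(zd)$ | (1) |
| **Theorem 2** | $O(z\log(en/z)+d\epsilon^{-2}\log^4n)$ | (1), all concave losses at once |
| Any oblivious sketch, large $n$ (Theorem 3) | $\Omega(z+d/\epsilon^2)$ | (1) |

The coefficient of $z$ in Theorem 2 involves neither $d$ nor $\epsilon$. The loss may be chosen after the data have been sketched. For bounded integer data and $z\ge d/\epsilon^2$, Corollary 1 and Theorem 4 determine the worst-case streaming space up to logarithmic factors. It is $\tilde\Theta(zd)$ bits, whereas an explicitly stored coreset has $\Omega(zd^2)$ entries. For squared error, Corollary 2 computes a sketch whose number of rows is independent of $n$, in time $O(\mathrm{nnz}(A))+\mathrm{poly}(zd/\epsilon)$.

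The main idea is to move the local range of Ding and Wang from the space of solutions to the space of residual vectors. Near a known vector, which we call an *anchor*, the cost can be estimated from a sketch whose size does not depend on $z$. A second, coarse sketch then supplies an anchor for every solution.

The sketch is read by a nonlinear decoder. Unlike a coreset, it cannot be handed to an existing solver as a smaller instance. Its advantages are in storage, communication, and support for updates.

### 1.2 Related Works

**Coresets with outliers.** Wang, Guo and Ding (2021) extended the local approach to continuous and bounded losses. For clustering, Huang, Jiang, Lou and Wu (2023) obtained global coresets of size $O(z)+\mathrm{poly}(k/\epsilon)$, and Huang, Li and Wu (2026) found the optimal Euclidean size up to logarithms. Fang, Huang and Yang (2025) removed the dependence on $z$ for the geometric median when $n\ge4z$. For regression, the closest work is that of In et al. (2025), which is revisited in Woodruff et al. (2026, Section 7.3). Mount et al. (2014) give conditional hardness results for optimizing the trimmed cost.

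**Linear sketches.** Oblivious sketches are known for least squares (Sarlós, 2006), and for M-estimators with coarser approximation factors (Clarkson and Woodruff, 2015; Clarkson, Wang and Woodruff, 2019). They do not discard a prescribed number of points. Tail norms and trimmed moments of a single vector were studied by Li, Lin and Woodruff (2024) and Lin et al. (2025).

Two standard arguments give weaker forms of our bound. Repeating a single-vector estimator about $d$ times brings back the product $zd$. For squared error, embedding all sums of a residual vector and a $z$-sparse vector takes $O((z\log(en/z)+d)/\epsilon^2)$ rows. Moreover, about $z/\epsilon^2$ rows are necessary to *recover* a $z$-sparse $(1+\epsilon)$-approximation in $\ell_2$ (Price and Woodruff, 2011). Our decoder therefore estimates the cost without recovering such an approximation.

**Borrowed tools.** The telescoping estimator over nested samples is due to Braverman and Ostrovsky (2013), following Indyk and Woodruff (2005). Trading precision against sampling rate also underlies precision sampling (Andoni, Krauthgamer and Onak, 2011) and multilevel Monte Carlo (Giles, 2008). Our anchors come from iterative thresholding (Daubechies, Defrise and De Mol, 2004; Blumensath and Davies, 2009). The threshold formula for trimmed sums is classical (Ogryczak and Tamir, 2003). Huang, Li and Wu (2026) use it for coresets, and they also offset a random fluctuation by a negative term. The new steps here are the one-sided estimates with their variance bound (Lemmas 1 and 2), and the use of anchor stability to cover all solutions without repeating the coarse sketch (Lemmas 4 and 5).

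### 1.3 Preliminaries

**i. Linear regression with outliers.** A row of $A$ lists the features of a point, the constant $1$, and its response, and $d$ counts all these columns. A hyperplane with coefficient vector $h$ corresponds to $x=(-h,1)$. Our upper bounds hold for arbitrary $A$ and $x$. We write $E$ for the column space of $A$, and $\|\cdot\|$ for the Euclidean norm.

**ii. Losses.** A *loss* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Given $y\in\mathbb R^n$ and an integer $0\le j<n$, the *outliers* are $j$ coordinates of largest magnitude, and the other coordinates are the *inliers*. Define
$$T_\varphi^{-j}(y)=\sum_{i\text{ inlier}}\varphi(y_i^2).$$
Least squared error is $\varphi(f)=f$, and least absolute error is $\varphi(f)=\sqrt f$. The Huber, Tukey and Cauchy losses, and $|y_i|^p$ for $0<p\le2$, also have this form.

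For $s\in(0,\infty]$, we write $T_s^{-j}$ when $\varphi(f)=\min(f,s)$. For a general loss, define a measure $\nu_\varphi$ on $(0,\infty]$ by $\nu_\varphi((a,\infty])=\varphi'(a+)$. Then $\varphi(f)=\int\min(f,s)\,d\nu_\varphi(s)$. The inliers do not depend on the loss, so
$$T^{-j}_\varphi(y)=\int T_s^{-j}(y)\,d\nu_\varphi(s). \tag{2}$$

**iii. Thresholding.** Let $[a]_\theta$ be the point of $[-\theta,\theta]$ closest to $a$, and let $\eta_\theta(a)=a-[a]_\theta$. Both maps are 1-Lipschitz, and they act on vectors coordinatewise. If $|\tilde a-a|\le\theta$, then $\eta_\theta(\tilde a)$ lies between $0$ and $a$, and
$$|\eta_\theta(\tilde a)-a|\le\min(|a|,2\theta). \tag{3}$$

**iv. CountSketch** (Charikar, Chen and Farach-Colton, 2002). A *table* hashes the coordinates of a vector $v$ into buckets and stores a randomly signed sum for each bucket. The hash values and the signs are pairwise independent. The estimate $\tilde v_i$ is the median, over an odd number of independent tables, of the sign of $i$ times the value of its bucket. The following standard fact is proved at the end of the paper.

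**Claim 1.** *Use $O(\log n)$ tables with $8B$ buckets each. If $\sum_i\min(v_i^2,\theta^2)\le B\theta^2$, then $\|\tilde v-v\|_\infty\le\theta$ with probability at least $1-1/(1000n)$.*

## 2. The Layered Sketching Framework

Trimming can be expressed through truncation. For every $t\ge0$,
$$\sum_i\min(y_i^2,t)-jt=\sum_{i\text{ inlier}}\min(y_i^2,t)-\sum_{i\text{ outlier}}(t-y_i^2)_+ . \tag{4}$$
The maximum of (4) over $t\le s$ is $T_s^{-j}(y)$. However, both terms on the left can be $j$ times larger than their difference. A relative approximation of the truncated sum is therefore not enough.

We deal with this cancellation in two ways. First, we estimate each coordinate from above, so that a coordinate beyond the threshold usually contributes no error. Second, we average (4) over a short window of thresholds. Fix an accuracy $\delta\in(0,1/2]$. For $\tau>0$, let $t$ be uniform in $[(1-\delta)\tau,\tau]$, and set
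$$\rho_\tau(f)=\mathbb E_t\min(f,t),\qquad h_\tau(y)=\sum_i\rho_\tau(y_i^2)-j\,\mathbb E_t\,t .$$
We will show that the outliers can make our estimate of $h_\tau(y)$ noisy only when $h_\tau(y)$ is correspondingly far below the cost. Hence maximizing over $\tau$ is safe.

**The layers.** Let $N=\lceil\log_2(100n)\rceil$, and let $B$ be the least perfect square that is at least $3\cdot10^6N/\delta^2$. Draw independent vectors $\xi_0,\dots,\xi_{N-1}\in\{\pm1\}^n$, each with pairwise independent uniform entries. Define
$$I_0=[n],\qquad I_{l+1}=\{i\in I_l:\xi_{l,i}=-1\}.$$
The *layered sketch* $\Psi$ applies an independent CountSketch, as in Claim 1, to the coordinates in each $I_l$ with $l<N$. It has $O(\delta^{-2}\log^3n)$ rows.

For any $g\in\mathbb R^n$, we have $\sum_{I_l}\xi_{l,i}g_i=\sum_{I_l}g_i-2\sum_{I_{l+1}}g_i$. So if $I_N=\emptyset$, then
$$\sum_{l<N}2^l\sum_{i\in I_l}\xi_{l,i}\,g_i=\sum_{i=1}^n g_i. \tag{5}$$
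Our estimator substitutes approximate values of $\rho_\tau(y_i^2)$ into (5). Deeper layers carry larger weights, but they contain fewer coordinates and so give more precise values.

## 3. Estimating the Cost around an Anchor

In this section the anchor is given, and the scale is normalized to $1$.

> **Algorithm 1: Local Estimate**
>
> **Input:** the sketch $\Psi y$, an anchor $w\in\mathbb R^n$, a threshold $\tau\in(0,1]$, and the number $j$ of outliers.
>
> 1. Let $e=y-w$. From $\Psi e=\Psi y-\Psi w$, compute the CountSketch estimate $\tilde e_{l,i}$ of $e_i$ for every $l<N$ and $i\in I_l$.
> 2. Let $\theta_l=10(2^lB)^{-1/2}$. Set $u_{l,i}=w_i+\eta_{\theta_l}(\tilde e_{l,i})$ if $\theta_l^2\le\tau$, and $u_{l,i}=w_i$ otherwise.
> 3. Set $U_{l,i}=|u_{l,i}|+\min(|u_{l,i}|,2\theta_l)$.
>
> **Output:** $X=\sum_{l<N}2^l\sum_{i\in I_l}\xi_{l,i}\,\rho_\tau(U_{l,i}^2)-j\,\mathbb E_t\,t$.

**Theorem 1.** *Fix $y,w,\tau,j$ such that $\sum_i\min((y_i-w_i)^2,\tau)\le1$ and $T_\tau^{-j}(y)\le1$. With probability at least $0.96$, the output of Algorithm 1 satisfies*
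$$2h_\tau(y)-T_\tau^{-j}(y)-2\delta\ \le\ X\ \le\ T_\tau^{-j}(y)+2\delta. \tag{6}$$

**Remark 1.** (1) The number of rows of $\Psi$ does not depend on $j$. (2) The upper bound in (6) is useful for every $\tau$. We will need the lower bound only for a $\tau$ at which $h_\tau(y)$ is close to the cost.

We begin the proof with the error in a single coordinate.

**Lemma 1.** *Let $0<t\le\tau$ and $u,y\in\mathbb R$. Suppose that $a:=\min(|u-y|,\sqrt\tau)\le2\theta$, and let $U=|u|+\min(|u|,2\theta)$. Then*
$$\big|\min(U^2,t)-\min(y^2,t)\big|\le12\theta\big(a+|y|\cdot\mathbf 1[y^2<t]\big).$$

*Proof.* Suppose first that $y^2\ge t$. Then $|u|+2\theta\ge|u|+a\ge\min(|y|,\sqrt\tau)\ge\sqrt t$. If also $|u|\ge\sqrt t/2$, then $U\ge\sqrt t$ and the error is zero. Otherwise $a\ge\sqrt t/2$, and the error is at most $t\le4a^2\le8\theta a$.

Now suppose that $y^2<t$, and let $V=\min(U,\sqrt t)$. We have
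$$\big|V-|y|\big|\le\min(|u-y|+2\theta,\sqrt\tau)\le4\theta,\qquad V\le\min(2|u|,\sqrt\tau)\le2|y|+2a.$$
Hence $|V^2-y^2|\le4\theta(3|y|+2a)$. ∎

The next lemma charges the variance caused by the outliers to the gap $\gamma:=T_\tau^{-j}(y)-h_\tau(y)$.

**Lemma 2.** *Let $\pi_i=\Pr_t[t>y_i^2]$. Then $\gamma\ge0$ and $\sum_iy_i^2\pi_i^2\le T_\tau^{-j}(y)+2\gamma/\delta$.*

*Proof.* Averaging (4) over $t$, and using $t\le\tau$, gives
$$\gamma\ge\sum_{i\text{ outlier}}\mathbb E_t(t-y_i^2)_+\ge0.$$
If $\pi_i>0$, then $y_i^2<\tau$. So the inliers contribute at most $T_\tau^{-j}(y)$ to the sum.

For an outlier, the top $\pi_i$ fraction of the window lies above $y_i^2$, and this part has length $\pi_i\delta\tau$. Thus $\mathbb E_t(t-y_i^2)_+\ge\pi_i^2\delta\tau/2\ge\delta y_i^2\pi_i^2/2$. Summing over the outliers finishes the proof. ∎

*Proof of Theorem 1.* Let $\mathcal G_l$ be the event that either $\theta_l^2>\tau$, or $|\tilde e_{l,i}-e_i|\le\theta_l$ for all $i\in I_l$.

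The sequence $2^l\sum_{i\in I_l}\min(e_i^2,\tau)$ is a nonnegative martingale with mean at most $1$. By the maximal inequality, it never exceeds $100$ with probability at least $0.99$. In that case, every layer with $\theta_l^2\le\tau$ satisfies $\sum_{i\in I_l}\min(e_i^2,\theta_l^2)\le B\theta_l^2$, so Claim 1 applies to it. The $N$ CountSketches have total failure probability at most $0.01$, and $\Pr[I_N\ne\emptyset]\le0.01$. Therefore, with probability at least $0.97$, all the events $\mathcal G_l$ hold and $I_N=\emptyset$. By (5), we then have $X-h_\tau(y)=\sum_lD_l$, where
$$D_l=\mathbf 1_{\mathcal G_l}\cdot2^l\sum_{i\in I_l}\xi_{l,i}\big(\rho_\tau(U_{l,i}^2)-\rho_\tau(y_i^2)\big).$$

On $\mathcal G_l$, we have $|u_{l,i}-y_i|\le|e_i|$ and $\min(|u_{l,i}-y_i|,\sqrt\tau)\le2\theta_l$. This follows from (3) if $\theta_l^2\le\tau$, and it is immediate otherwise. Averaging Lemma 1 over $t$ and squaring gives
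$$\big(\rho_\tau(U_{l,i}^2)-\rho_\tau(y_i^2)\big)^2\le288\,\theta_l^2\mu_i,\qquad \mu_i:=\min(e_i^2,\tau)+y_i^2\pi_i^2 .$$
By Lemma 2, $\mu:=\sum_i\mu_i\le2+2\gamma/\delta$.

The objects $I_l$, $\mathcal G_l$ and $U_{l,i}$ depend only on $\xi_0,\dots,\xi_{l-1}$ and on the hash values and signs of the tables. They are therefore independent of $\xi_l$. It follows that the $D_l$ are orthogonal, and that
$$\mathbb E D_l^2\le4^l\cdot2^{-l}\cdot288\,\theta_l^2\mu=28800\,\mu/B.$$
Thus $\mathbb E(\sum_lD_l)^2\le\delta^2\mu/100$. By Chebyshev's inequality, with total probability at least $0.96$,
$$|X-h_\tau(y)|\le\delta\sqrt\mu\le\sqrt2\,\delta+\sqrt{2\delta\gamma}\le2\delta+\gamma .$$
This is (6). ∎

## 4. Linear Regression with Outliers

We now remove the need for a given anchor. Round $z$ up to a perfect square. We may assume that $12z\le n$, $d\le n$ and $\epsilon\ge1/n$, since otherwise the identity matrix meets the size bound below. Put $\delta=\epsilon/10^4$ and
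$$\mathcal T=\{(1-\delta)^k:k=0,1,\dots\}\cap[\delta/(2n),1].$$

The *coarse sketch* $\Phi$ is a random sign matrix with $m_0=O(z\log(en/z)+d)$ rows and $O(m_0)$-wise independent entries, scaled by $m_0^{-1/2}$. For integers $r\ge0$, let $\lambda_r=2^r/(4\sqrt z)$. Given $\Phi y$, set $w_r=0$ whenever $\lambda_r\ge\|\Phi^\top\Phi y\|_\infty$. Define the remaining $w_r$, in decreasing order of $r$, by
$$w_r=\eta_{\lambda_r}\big(w_{r+1}+\Phi^\top(\Phi y-\Phi w_{r+1})\big). \tag{7}$$
Then (7) holds for every $r\ge0$.

> **Algorithm 2: Layered Sketching for Regression with Outliers**
>
> **Sketch:** $S$ stacks $\Phi$ and an odd number $K=O(d\log n)$ of independent layered sketches $\Psi_1,\dots,\Psi_K$. Store $SA$.
>
> **Query:** a solution $x$, an integer $0\le j\le z$, and a loss $\varphi$. Let $y=Ax$, so that $Sy$ is known.
>
> *Subroutine $Z_s(y)$.*
> 1. Compute $w_0$ by (7).
> 2. For each $\tau\in\mathcal T$ with $\tau\le s$, run Algorithm 1 on every $\Psi_ky$. Use the anchor $w_0$ if $\tau>1/(2z)$, and the anchor $0$ otherwise. Let $\bar X_\tau$ be the median of the $K$ outputs.
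> 3. Return the maximum of $0$ and the values $\bar X_\tau$.
>
> *Search for the scale.* Start from the largest power of two $\alpha\le1$ with $\alpha\|\Phi y\|\le1/12$. Double $\alpha$ until $Z_{\alpha^2s}(\alpha y)\ge1/512$, and then set $\hat T_s=\alpha^{-2}Z_{\alpha^2s}(\alpha y)$. If this never happens, define $\hat T_s=0$.
>
> **Output:** $\int\hat T_s\,d\nu_\varphi(s)$.

**Theorem 2.** *Let $1\le z<n$ and $\epsilon\in(0,1/2]$. The matrix $S$ has $O(z\log(en/z)+d\epsilon^{-2}\log^4n)$ rows. For every $A\in\mathbb R^{n\times d}$, with probability at least $1-1/n$, the output lies in*
$$(1\pm\epsilon)\,T^{-j}_\varphi(Ax)$$
*simultaneously for all $x\in\mathbb R^d$, all integers $0\le j\le z$, and all losses $\varphi$.*

**Remark 2.** (1) Nothing is assumed about the conditioning of $A$ or the magnitudes of the outliers. (2) Only $\Phi$ has a size that depends on $z$. It has constant accuracy and is stored once, which is why the bound is additive. (3) When the cost is zero, the search does not stop. For rational inputs it can be cut off, as shown in Corollary 1.

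### 4.1 Finding an Anchor

We use the following form of the Johnson–Lindenstrauss lemma (Clarkson and Woodruff, 2009; Kane, Meka and Nelson, 2011). A normalized sign matrix with $O(\log(1/\beta))$ rows and $O(\log(1/\beta))$-wise independent entries preserves the squared norm of a fixed vector within $1\pm1/32$, except with probability $\beta$.

Apply it to a $1/4$-net of the unit sphere of each subspace $E+\mathbb R^J$ with $|J|=12z$. These nets have at most $\binom n{12z}9^{d+12z}$ points in total. With probability at least $1-1/(2n)$, the quadratic form of $M:=\Phi^\top\Phi-I$ therefore has norm at most $1/16$ on each of these subspaces. Consequently,
$$\|(Mv)_J\|\le\|v\|/16 \tag{8}$$
whenever $|J|\le6z$ and $v$ is the sum of a vector in $E$ and a $6z$-sparse vector. From now on we fix such a $\Phi$.

Call $y\in E$ *compressible* if the set $H=\{i:|y_i|>\lambda_0/2\}$ has at most $2z$ elements and $\|y_{[n]\setminus H}\|\le1/4$. Write $e_r=y-w_r$.

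**Lemma 3.** *If $y$ is compressible, then $w_r$ is $3z$-sparse and $\|e_r\|\le2^r$ for all $r\ge0$.*

*Proof.* Both statements hold for large $r$, where $w_r=0$. Assume them for $r+1$, and let $b=Me_{r+1}$. By (7), $w_r=\eta_{\lambda_r}(y+b)$. By (8),
$$\|b_J\|\le2^r/8=\lambda_r\sqrt z/2\qquad\text{for all }|J|\le6z. \tag{9}$$
An index outside $H$ belongs to the support of $w_r$ only if $|b_i|>\lambda_r/2$. By (9), there are fewer than $z$ such indices. Hence $J=H\cup\operatorname{supp}w_r$ has at most $3z$ elements, and
$$\|e_r\|\le\|b_J\|+\lambda_r\sqrt{3z}+\|y_{[n]\setminus H}\|\le2^r\Big(\tfrac18+\tfrac{\sqrt3}4+\tfrac14\Big)\le2^r.\qquad∎$$

For $\tau\in\mathcal T$ and $j\le z$, define
$$\mathcal Y_{\tau,j}=\{y\in E:T_\tau^{-j}(y)\le1/64\}.$$
We check that every $y\in\mathcal Y_{\tau,j}$, together with the anchor chosen by Algorithm 2, satisfies the assumptions of Theorem 1.

- **Case (i): $\tau\le1/(2z)$.** The anchor is $0$, and $\sum_i\min(y_i^2,\tau)\le1/64+z\tau\le1$.
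- **Case (ii): $\tau>1/(2z)$.** Here $(\lambda_0/2)^2=1/(64z)<\tau$. So $H$ contains at most $z$ inliers and at most $z$ outliers. Outside $H$, the inliers and the outliers each contribute at most $1/64$ to the squared norm. Thus $y$ is compressible, and Lemma 3 gives $\|y-w_0\|\le1$.

### 4.2 Covering All Solutions

Theorem 1 concerns one pair $(y,w)$. A union bound over all possible supports of the anchor would require about $z$ copies of $\Psi$, and hence $z/\epsilon^2$ rows. We avoid this by showing that the error of the anchor is essentially determined by a clipped copy of $y$.

**Lemma 4.** *Let $y$ and $y'$ be compressible, with errors $e_r$ and $e'_r$. If $\Lambda\ge2$ is a power of two, then*
$$\|e_0-e_0'\|\le2\big\|[y]_\Lambda-[y']_\Lambda\big\|+2\Lambda^{-3}.$$

*Proof.* Put $\Delta=[y]_\Lambda-[y']_\Lambda$, and fix $r$ with $2^r\le\Lambda$. Let $b=Me_{r+1}$ and $b'=Me'_{r+1}$. The $i$-th coordinate of $e_r$ equals
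$$y_i-\eta_{\lambda_r}(y_i+b_i)=[y_i+b_i]_{\lambda_r}-b_i .$$
The left side shows that this quantity is 1-Lipschitz in $b_i$, and the right side shows that it is 1-Lipschitz in $y_i$. By (9), $\lambda_r+|b_i|\le\Lambda$, so it does not change when $y_i$ is replaced by $[y_i]_\Lambda$. Therefore
$$|(e_r-e'_r)_i|\le|\Delta_i|+|b_i-b_i'|.$$

We use this bound on $J=\operatorname{supp}w_r\cup\operatorname{supp}w'_r$. For $i\notin J$, we have $(e_r)_i=y_i$, so $|y_i|\le2^r\le\Lambda$ by Lemma 3. The same holds for $y'$, and hence $(e_r-e'_r)_i=\Delta_i$.

The set $J$ has at most $6z$ elements, and $e_{r+1}-e'_{r+1}$ is a vector of $E$ plus a $6z$-sparse vector. So (8) gives
$$\|e_r-e_r'\|\le\|\Delta\|+\|e_{r+1}-e'_{r+1}\|/16 .$$
Iterate this inequality from $r=0$, and use $\|e_r-e'_r\|\le2\Lambda$ at $r=\log_2\Lambda$. ∎

**Lemma 5.** *With probability at least $1-1/(2n)$ over $\Psi_1,\dots,\Psi_K$, for all $\tau\in\mathcal T$, $j\le z$ and $y\in\mathcal Y_{\tau,j}$,*
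$$2h_\tau(y)-T_\tau^{-j}(y)-3\delta\le\bar X_\tau\le T_\tau^{-j}(y)+3\delta. \tag{10}$$

*Proof.* Fix $\tau$ and $j$. Let $V(y,\Psi)$ be the distance from the output of Algorithm 1 to the interval in (6). By Theorem 1, $\Pr_\Psi[V(y,\Psi)>0]\le0.04$ for each $y\in\mathcal Y_{\tau,j}$.

*Step 1: a partition.* Fix any $2K$ layered sketches. We partition $\mathcal Y_{\tau,j}$ into $(Kn)^{O(d)}$ classes so that, for each of these sketches, $V$ varies by at most $\delta/2$ within a class.

Let $\Lambda$ be a power of two in $[Cn^3/\delta,\,2Cn^3/\delta]$, for a large constant $C$. Let $\ell$ range over the $n$ coordinate functionals and all rows of the $2K$ sketches. Classify $y$ by the signs of $\ell(y)-k/\Lambda$, for all such $\ell$ and all integers $|k|\le\Lambda^2$. Any $q$ affine functions on a space of dimension at most $d$ realize at most $(2q+1)^d$ sign vectors. Since $\Lambda=n^{O(1)}$, this gives $(Kn)^{O(d)}$ classes. Within a class, each $[\ell(y)]_\Lambda$ varies by at most $1/\Lambda$.

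The term $\rho_\tau(U_{l,i}^2)$ is a 4-Lipschitz function of $[u_{l,i}]_1$, because $\tau\le1$. We claim that $[u_{l,i}]_1$ varies by at most $9n/\Lambda$ within a class.

In Case (i), either $u_{l,i}=0$, or $u_{l,i}$ is obtained by applying $\eta_{\theta_l}$, with $\theta_l\le1$, to a median of values $\pm\ell(y)$. Medians commute with clipping, so $[u_{l,i}]_1$ varies by at most $1/\Lambda$.

In Case (ii), Lemma 4 shows that $e_0$ varies by at most $4\sqrt n/\Lambda$ in Euclidean norm. Thus each CountSketch estimate of $e_0$ varies by at most $4n/\Lambda$, and it has magnitude at most $\|e_0\|_1\le\sqrt n$. Write $u_{l,i}=y_i+c$. Then $|c|\le1+\sqrt n$, and $c$ varies by at most $8n/\Lambda$. Since $\Lambda\ge2+\sqrt n$, we have $[u_{l,i}]_1=\big[[y_i]_\Lambda+c\big]_1$. The claim follows.

The weights $2^l$ in the output of Algorithm 1 sum to at most $n2^N=O(n^2)$ over all pairs $(l,i)$. So the output varies by $O(n^3/\Lambda)$ within a class. The endpoints in (6) vary by $O(n/\Lambda)$. For large $C$, the variation of $V$ is at most $\delta/2$.

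*Step 2: symmetrization.* We use the double-sample argument of Vapnik and Chervonenkis (1971). If (10) fails for some $y$, then $V(y,\Psi_k)>\delta$ for at least $K/2$ indices $k$. Draw independent copies $\Psi'_1,\dots,\Psi'_K$. For this $y$, Markov's inequality shows that, with probability at least $1/2$, at most $K/10$ of the copies have $V(y,\Psi_k')>0$.

Condition on the unordered pairs $\{\Psi_k,\Psi'_k\}$, and fix a representative of each class from Step 1. If both of the above events occur, then the representative $y'$ of the class of $y$ satisfies
$$\sum_k\Big(\mathbf 1[V(y',\Psi_k)>\delta/2]-\mathbf 1[V(y',\Psi'_k)>\delta/2]\Big)\ge0.4K.$$
For a fixed representative, the summands are independent, symmetric, and bounded by $1$. By Hoeffding's inequality, this event has probability at most $e^{-0.08K}$.

So (10) fails with probability at most $2(Kn)^{O(d)}e^{-0.08K}$. There are $n^{O(1)}$ pairs $(\tau,j)$, and hence $K=O(d\log n)$ suffices. ∎

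### 4.3 Proof of Theorem 2

The number of rows is $m_0+K\cdot O(\delta^{-2}\log^3n)$, as stated. Assume (8) and (10), fix $j$, and omit it from the notation. We first show that, for every $y\in E$ and $s\in(0,\infty]$,
$$T_s(y)\le1/64\quad\Longrightarrow\quad|Z_s(y)-T_s(y)|\le7\delta. \tag{11}$$

Every threshold $\tau\le s$ has $T_\tau(y)\le T_s(y)$. So (10) applies to it, and $Z_s(y)\le T_s(y)+3\delta$.

For the lower bound, let $t^*$ be the largest value of $\min(y_i^2,s)$ over the inliers. Then $t^*\le1/64$. If $t^*<\delta/n$, then $T_s(y)\le\delta$, and $Z_s(y)\ge0$ suffices. Otherwise, choose $\tau\in\mathcal T\cap[(1-\delta)t^*,t^*]$. For every $t$ in the window of $\tau$, the outlier sum in (4) vanishes, and the inlier sum is at least $(t/t^*)T_s(y)$. Thus $h_\tau(y)\ge(1-2\delta)T_s(y)$, and (10) gives $\bar X_\tau\ge T_s(y)-7\delta$. This proves (11).

Now consider the search. We have $T_{\alpha^2s}(\alpha y)=\alpha^2T_s(y)$. At the start, this is at most $\alpha^2\|y\|^2\le2\alpha^2\|\Phi y\|^2\le1/64$. Whenever the search continues, (11) gives
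$$\alpha^2T_s(y)\le1/512+7\delta\le1/256,$$
so (11) applies again after $\alpha$ is doubled.

Hence the search stops if $T_s(y)>0$. When it stops, $\alpha^2T_s(y)\ge1/512-7\delta\ge1/1024$. The relative error is then at most $7168\,\delta\le\epsilon$. In particular, the search does not stop if $T_s(y)=0$.

We conclude that $\hat T_s\in(1\pm\epsilon)T_s(y)$ for all $s$. The value $\hat T_s$ depends on $s$ only through countably many comparisons $\tau\le\alpha^2s$, so it is measurable. Integrating and using (2) completes the proof. ∎

### 4.4 Streams and Running Time

**Corollary 1.** *Suppose that $A$ is given by a stream of additive updates to its entries, which remain integers of magnitude $n^{O(1)}$. A one-pass algorithm storing*
$$O\big(zd\log(en/z)\log n+d^2\epsilon^{-2}\log^5n\big)$$
*bits achieves the guarantee of Theorem 2. Given a rational $x$ and an evaluation oracle for $\varphi$, a query takes time polynomial in $n$, $d$, $1/\epsilon$ and the bit length of $x$. For least squared or least absolute error, a $(1+\epsilon)$-approximate hyperplane with exactly $z$ outliers can be found from the stored state in exponential time.*

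*Proof.* Apart from the normalization of $\Phi$, the entries of $S$ lie in $\{0,\pm1\}$. So each entry of $SA$ takes $O(\log n)$ bits and is updated linearly. The random seeds take $O(m_0\log n+K\log^3n)$ bits.

For a rational query, every nonzero $y_i^2$ lies in a known interval $[2^{-b},2^b]$, where $b$ is polynomially bounded. Replace $\varphi$ by its linear interpolant at $0$ and at a geometric grid of ratio $1+\epsilon$ covering this interval. Since $\varphi(f)/f$ is nonincreasing, the cost changes by a factor of at most $1+\epsilon$. Now (2) is a sum of $O(b/\epsilon)$ terms, each with $s\ge2^{-b}$.

Each nonzero $T_s(y)$ is at least $2^{-b}$, so the search can be cut off once $\alpha^2>2^b$. The recursion (7) has polynomially many nontrivial steps. Taking $\epsilon$ rational, all numbers computed by the subroutine lie in $\mathbb Q(\sqrt2)$ and have polynomial bit length.

Finally, some optimal hyperplane solves a least squares problem or a linear program on its inliers, and has bit length $\mathrm{poly}(d\log n)$. Enumerate all hyperplanes of this bit length, and return one with the smallest estimate. Rescaling $\epsilon$ finishes the proof. ∎

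By linearity, the same bound applies to the single message sent by each site when the data are distributed and the seeds are shared.

For squared error, one can first hash the rows into a smaller index set. The next claim is proved at the end of the paper.

**Claim 2.** *Let $\Pi$ be one CountSketch table with $n'=\mathrm{poly}(zd/\epsilon)$ buckets and 4-wise independent hash values and signs. With probability at least $0.95$, we have $T_\infty^{-j}(\Pi y)\in(1\pm O(\epsilon))T_\infty^{-j}(y)$ for all $y\in E$ and $j\le z$.*

Applying Theorem 2 to $\Pi A$ gives the following result.

**Corollary 2.** *For least squared error, the guarantee of Theorem 2 holds with probability at least $0.9$ for an oblivious sketch with*
$$O\big(z\log(zd/\epsilon)+d\epsilon^{-2}\log^4(zd/\epsilon)\big)$$
*rows. It can be computed with $O(\mathrm{nnz}(A))+\mathrm{poly}(zd/\epsilon)$ arithmetic operations.*

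## 5. Lower Bounds

Throughout this section, the loss is least squared error or least absolute error.

**Theorem 3.** *There are constants $C,d_0,\epsilon_0>0$ with the following property. Let $z\ge1$, $d\ge d_0$, $\epsilon\le\epsilon_0$ and $n\ge C(zd/\epsilon)^2$. Suppose that a random matrix $S\in\mathbb R^{m\times n}$ is drawn independently of $A$. Suppose also that, for every $A$, some fixed decoder achieves (1) with $z$ outliers from $(S,SA)$ with probability at least $2/3$. Then $m=\Omega(z+d/\epsilon^2)$.*

*Proof.* We bound the two terms separately.

*The term $z$.* Let the response column $y$ be standard Gaussian on the first $z+1$ coordinates and zero elsewhere. Obtain $y'$ by zeroing a uniformly random one of these coordinates. The zero hyperplane almost surely has positive cost for $y$, and it has cost zero for $y'$. So the decoder distinguishes the two cases with advantage at least $1/3$.

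Fix $S$ and restrict it to these coordinates. We may assume that its rows are orthonormal, so that its columns $s_i$ satisfy $\sum_i\|s_i\|^2\le m$. If coordinate $i$ is zeroed, then the two sketches have laws $\mathcal N(0,I)$ and $\mathcal N(0,I-s_is_i^\top)$.

For $a<1$, the density of $\mathcal N(0,1)$ is at least $\sqrt{1-a}$ times that of $\mathcal N(0,1-a)$. So their total variation distance is at most $a$, which is also true for $a=1$. The advantage is therefore at most $m/(z+1)$, and $m\ge(z+1)/3$.

*The term $d/\epsilon^2$.* This is the standard covariance estimation argument. Let $d'=d-2$, and let $p\in\{1,2\}$ be the exponent of the loss. Choose a set $\mathcal V$ of $2^{\Omega(d)}$ unit vectors in $\mathbb R^{d'}$ whose pairwise inner products have magnitude at most $1/2$. Draw $v$ uniformly from $\mathcal V$, and let $\Sigma=I+\beta vv^\top$, where $\beta$ is a large constant times $\epsilon$. The feature matrix is $G\Sigma^{1/2}$, where $G\in\mathbb R^{n\times d'}$ is standard Gaussian. All responses are zero, and we query hyperplanes with intercept zero.

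Let $c_p$ be the $p$-th absolute Gaussian moment. Since $n\ge Cd/\epsilon^2$, with probability at least $0.99$ we have $\|Gx\|_p^p\in(1\pm\epsilon)nc_p\|x\|^p$ for all $x$ (Gordon, 1985), and every row of $G$ has squared norm $O(d+\log n)$. Discarding $z$ terms changes the sum by $O(z(d+\log n))\|x\|^p$, which is at most $\epsilon nc_p\|x\|^p$. So a unit vector $x$ has cost
$$(1\pm2\epsilon)\,nc_p\,\big(1+\beta\langle v,x\rangle^2\big)^{p/2}.$$
Maximizing the decoder's estimate over $\mathcal V$ therefore identifies $v$ with probability at least $0.6$.

Given $S$ with orthonormal rows, the sketch consists of at most $m$ independent samples from $\mathcal N(0,\Sigma)$. Each has Kullback–Leibler divergence $(\beta-\ln(1+\beta))/2\le\beta^2/4$ from $\mathcal N(0,I)$. Fano's inequality gives $m\beta^2=\Omega(d)$. ∎

The next bound does not assume linearity.

**Theorem 4.** *Let $d\ge4$ and $z\ge1$. Suppose that a $q$-pass streaming algorithm decides, with probability at least $2/3$, whether the optimal cost with $z$ outliers is zero. Then it uses $\Omega(zd/q)$ bits. This holds for insertion-only streams of $O(zd)$ points with integer coordinates of magnitude $O(z)$.*

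*Proof.* View each point as a linear equation in the coefficients of the hyperplane. The optimum is zero exactly when some hyperplane violates at most $z$ equations.

Let $g=\lfloor(d-2)/2\rfloor$ and $r=\lfloor z/2\rfloor+1$, and use coefficients $(u_b,v_b)$ for $b\in[g]$. Alice and Bob hold subsets of $[g]\times[r]$. For every pair $(b,i)$, each player inserts an equation $v_b=au_b$. A player whose set contains $(b,i)$ uses $a=3i$. Otherwise, Alice uses $a=3i+1$ and Bob uses $a=3i+2$.

Add $z+1$ copies of the equation that the intercept is zero, and $z+1$ copies of $\sum_bu_b=1$. If $z$ is odd, also add one equation saying that the intercept is $1$.

A hyperplane of cost zero must satisfy both repeated equations. So it has some $u_b\ne0$, and it violates at most $2r-2$ of the players' equations. It must then satisfy two of the $2r$ equations of block $b$, which requires the sets to intersect.

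Conversely, if both sets contain $(b,i)$, set $u_b=1$, $v_b=3i$, and all other coefficients to zero. This hyperplane has cost zero. The theorem follows from the $\Omega(gr)$ communication lower bound for set disjointness (Kalyanasundaram and Schnitger, 1992). ∎

**Remark 3.** Similar blocks give a short proof of the $\Omega(zd)$ bound for coresets (cf. In et al., 2025). In each block, take the equations $v_b=iu_b$ for $i=0,\dots,z$. A solution supported on block $b$, with $u_b\neq0$, has cost zero exactly when $v_b/u_b\in\{0,\dots,z\}$. A coreset that discards weight $z$ must therefore give the block total weight above $z$, and weight at most $z$ after any one equation is removed. Hence it contains all $g(z+1)$ points.

## 6. Conclusion

A linear sketch with $\tilde O(z+d/\epsilon^2)$ rows preserves the cost of every regression solution with $z$ outliers, and for large $n$ this size is optimal up to logarithmic factors. An additive size bound thus needs no restriction to a local range, provided that the summary may combine points. We leave open whether queries can be answered in time nearly linear in the size of the sketch, and whether $\tilde O(z+k/\epsilon^2)$ rows suffice for rank-$k$ subspace approximation with outliers.

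## 7. Proof of Claim 1

Fix a coordinate $i$ and a table. At most $B$ coordinates exceed $\theta$ in magnitude, so $i$ collides with one of them with probability at most $1/8$. The other coordinates have total squared norm at most $B\theta^2$. Their contribution to the bucket of $i$ has mean zero and variance at most $\theta^2/8$. By Chebyshev's inequality, it exceeds $\theta$ in magnitude with probability at most $1/8$.

So each table is accurate with probability at least $3/4$. A Chernoff bound for the median and a union bound over $i$ finish the proof. ∎

## 8. Proof of Claim 2

Write $T^{-j}=T_\infty^{-j}$. If $a$ and $b$ have disjoint supports and $j\le z$, then
$$T^{-j}(a)+\|b\|^2-z\|b\|_\infty^2\le T^{-j}(a+b)\le T^{-j}(a)+\|b\|^2. \tag{12}$$

Repeat the following step $r=z+\lceil zd^2/\epsilon\rceil$ times: among the remaining rows of $A$, remove a basis of their span with maximum volume. Let $F$ be the set of removed indices, so that $|F|\le dr$. By Cramer's rule, every row outside $F$ is a combination of each removed basis with coefficients in $[-1,1]$.

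Fix $y\in E$ and $j\le z$. Let $R=T^{-j}(y)$, and write $y=y_F+v$. For $i\notin F$ with $y_i\ne0$, each of the $r$ bases contains a coordinate of magnitude at least $|y_i|/d$. At most $z$ of these coordinates are outliers. Therefore
$$\|v\|_\infty^2\le\epsilon R/z,\qquad\|v\|^2\le R+z\|v\|_\infty^2\le2R.$$

As $y$ varies, the vectors $v$ form a subspace of dimension at most $d$. Let $Q_i$ be the rows of a matrix whose columns are an orthonormal basis of it. For a parameter $\kappa>0$, let $F'=\{i:\|Q_i\|^2>\kappa\}$, so that $|F'|\le d/\kappa$. Let $W_k$ be the signed sum of those $Q_i$ with $i\notin F\cup F'$ that are hashed to bucket $k$. Expanding the fourth moment gives
$$\mathbb E\sum_k\|W_k\|^4\le\kappa d+3d^2/n'.$$

Choose $1/\kappa$, and then $n'$, as sufficiently large polynomials in $zd/\epsilon$. With probability at least $0.95$, the following three statements hold.

1. No two indices of $F\cup F'$ collide.
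2. $\|W_k\|^2\le\epsilon^2/(dr)$ for every $k$.
3. $\|\Pi v\|^2\in(1\pm\epsilon)\|v\|^2$ for all $v$ in the subspace.

The first follows from a union bound, and the second from Markov's inequality. The third holds with probability at least $0.99$ once $n'$ is a large constant times $d^2/\epsilon^2$ (Nelson and Nguyen, 2013).

Let $b$ be the vector $\Pi v$ with the buckets of $F$ set to zero. By the three statements,
$$\|\Pi v-b\|^2\le2\epsilon^2R,\qquad\|b\|^2=\|v\|^2\pm O(\epsilon)R,\qquad z\|b\|_\infty^2=O(\epsilon)R.$$
Also $T^{-j}(\Pi y_F)=T^{-j}(y_F)$. Applying (12) to the pairs $(y_F,v)$ and $(\Pi y_F,b)$ gives
$$T^{-j}(\Pi y_F+b)\in(1\pm O(\epsilon))R.$$

Finally, $\sqrt{T^{-j}}$ is the Euclidean distance to the set of $j$-sparse vectors, so it is 1-Lipschitz. Replacing $b$ by $\Pi v$ changes it by at most $\epsilon\sqrt{2R}$. Hence $T^{-j}(\Pi y)\in(1\pm O(\epsilon))R$. ∎
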